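\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\T}{\mathbb T}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Branch Flow Models with Line Shunts: Elimination and a Threshold for Exact Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Most results on the DistFlow model assume that lines have no shunt elements. We show that shunts can be eliminated without approximation. A network of $\Pi$ circuits, together with its second-order cone relaxation, is equivalent to a shunt-free network in which each injection is rotated and each impedance is divided by the product of the no-load voltage phasors at its ends. For radial networks this leads to conditions for exact relaxation that allow fixed loads, reverse flows and binding terminal current limits. For feeders with line charging that supply loads we obtain a dichotomy. If every effective impedance has nonnegative real part, the relaxation has no gap at any loading. Otherwise it has a gap already at no load, and optimal power flow is NP-hard on the networks obtained by splitting one lateral into parallel copies. The second case can occur for arbitrarily small shunts.
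\end{abstract}

\section{Introduction}

Two kinds of conditions are known to make the second-order cone programming (SOCP) relaxation of optimal power flow (OPF) exact in the DistFlow model of \cite{BW}. The first removes the lower bounds on injections, so that loads may be over-satisfied \cite{FL}. The second keeps the loads and restricts reverse flows and voltage rise instead \cite{GLTL,Huang}. The two are combined in \cite{Dai}. These papers assume zero line shunts, as does the recent three-phase model of \cite{XXL}.

Branch flow models with shunts are given in \cite{Chr,CHV,Nick,ZL}. Zhou and Low \cite{ZL} prove that the first kind of condition survives the inclusion of shunts, but that condition excludes fixed loads. Without it, the relaxation can be inexact once shunts and terminal current limits are modeled \cite{Chr}. Exactness is restored in \cite{Nick} for a different problem, whose voltage and current limits are more conservative. The conditions of \cite{Nick} can fail on standard test feeders \cite{Bobo} and are weakened in \cite{LP}. Both versions are only sufficient, and both restrict the loading through a contraction requirement.

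In this paper we determine what line shunts do to the relaxation when loads cannot be over-satisfied. Let $w$ be the vector of no-load voltage phasors. We prove that the network is equivalent to a shunt-free one with \emph{effective impedances} $\zeta_{jk}=z_{jk}/(w_jw_k)$, and that the equivalence extends to the relaxation (Theorem \ref{thm:elim}). We use it to prove exactness with unmodified current limits and no bound on forward loading (Theorem \ref{thm:exact}). Shunts can make an effective resistance $\re\zeta_{jk}$ negative, and we prove that this causes both inexactness and NP-hardness (Theorem \ref{thm:hard}). For line charging the two results meet in a necessary and sufficient condition (Corollary \ref{cor:dich}). We also give a closed-form sufficient test whose constants are optimal (Theorem \ref{thm:charge} and Remark \ref{rem:three}).

Several ingredients have precedents. Voltages are normalized by $w$ in the fixed-point analysis of \cite{WBLP}. Susceptances are weighted by products of real open-circuit voltages in the lossless theory of \cite{SP}. The algebra behind both is the classical ground-state substitution for Schr\"odinger operators. What we add is its complex form as an equivalence of branch flow models and of their relaxations. The sweep in the proof of Theorem \ref{thm:exact} is adapted from \cite{GLTL}. NP-hardness on trees is known from \cite{LGV}, where it relies on fixed voltage magnitudes. Our hard instances have only loads and inactive voltage limits.

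\section{Background}

\noindent\emph{Notations.}
We write $\ii:=\sqrt{-1}$, $a^*$ for the conjugate of $a$, $M^H$ for the conjugate transpose of $M$, and $\one$ for the all-ones vector. Inequalities between vectors or matrices are entrywise, and $M\succ0$ means positive definite. A complex number is rational if its real and imaginary parts are.

A single-phase network is a connected graph $(N,L)$ with slack bus $1$ and $V_1=1$. A line $j\sim k$ has series impedance $z_{jk}=z_{kj}\ne0$ and shunt admittances $y^m_{jk}$ at bus $j$ and $y^m_{kj}$ at bus $k$. A nodal shunt can be absorbed into an incident line. Let $\alpha_{jk}:=1+z_{jk}y^m_{jk}$. The voltages $V_j$, terminal currents $I_{jk}$ and injections $s_j$ satisfy
\begin{equation}\label{eq:phasor}
V_k=\alpha_{jk}V_j-z_{jk}I_{jk},\qquad s_j=\sum_{k:j\sim k}V_jI_{jk}^*.
\end{equation}
Line equations are always imposed in both directions. We put $s:=(s_j,\ j\neq1)$ and $p_1:=\re s_1$.

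\vspace{0.1in}\noindent\textbf{Branch flow model.}
The model of \cite{ZL} has variables $x:=(s_1,s,v,\ell,S)$, with $v_1=1$, and equations
\begin{subequations}\label{eq:bfm}
\begin{align}
s_j&=\textstyle\sum_{k:j\sim k}S_{jk},\label{eq:bfm.a}\\
|\alpha_{jk}|^2v_j-v_k&=2\re(\alpha_{jk}z_{jk}^*S_{jk})-|z_{jk}|^2\ell_{jk},\label{eq:bfm.b}\\
\alpha_{jk}^*v_j-z_{jk}^*S_{jk}&=(\alpha_{kj}^*v_k-z_{jk}^*S_{kj})^*,\label{eq:bfm.c}\\
v_j\ell_{jk}&=|S_{jk}|^2.\label{eq:bfm.d}
\end{align}
\end{subequations}
Let $\mathbb X_{\rm tree}$ be its solution set, and let $\mathbb X_{\rm soc}$ be the set obtained by replacing \eqref{eq:bfm.d} with $v_j\ell_{jk}\ge|S_{jk}|^2$. On a radial network, the points of $\mathbb X_{\rm tree}$ with $v>0$ correspond one-to-one to the solutions of \eqref{eq:phasor} with nonzero voltages, through $v_j=|V_j|^2$, $\ell_{jk}=|I_{jk}|^2$ and $S_{jk}=V_jI_{jk}^*$ \cite[Theorem 1]{ZL}.

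\vspace{0.1in}\noindent\textbf{OPF and SOCP relaxation.}
On a radial network we consider
\begin{equation}\label{eq:opf}
\begin{aligned}
\min_x\ f(p_1,s)\quad\text{s.t.}\quad &x\in\mathbb X_{\rm tree},\quad s\in\mathbb S,\\
&\underline v\le v\le\overline v,\quad \ell\le\overline\ell .
\end{aligned}
\end{equation}
Here $\mathbb S$ is any nonempty set, so loads may be fixed. The limits satisfy $0<\underline v\le\overline v<\infty$, $\underline v_1=\overline v_1=1$ and $0<\overline\ell\le\infty$. The SOCP relaxation replaces $\mathbb X_{\rm tree}$ by $\mathbb X_{\rm soc}$, and is convex when $f$ and $\mathbb S$ are. It has \emph{no gap} if its optimal value equals that of \eqref{eq:opf}. It is \emph{exact} if, in addition, all its optimal solutions lie in $\mathbb X_{\rm tree}$.

\section{Elimination of line shunts}

We assume throughout:
\begin{itemize}
\item[A1] For $s=0$, \eqref{eq:phasor} has a solution in which no voltage is zero.
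\end{itemize}
Denote its voltages by $w_j$, its terminal currents by $I^0_{jk}$ and its slack injection by $s_1^0$. Define
\[
\zeta_{jk}:=\frac{z_{jk}}{w_jw_k},\qquad \kappa_j:=\frac{w_j^*}{w_j}.
\]
Note that neither voltage is conjugated in $\zeta_{jk}$. The \emph{equivalent network} has the same graph, series impedances $\zeta_{jk}$ and no shunts. Its sets are denoted by $\tilde{\mathbb X}_{\rm tree}$ and $\tilde{\mathbb X}_{\rm soc}$.

We assign to it the injections $\tilde s_1:=s_1-s_1^0$ and $\tilde s_j:=\kappa_js_j$ for $j\ne1$, the phasors
\begin{equation}\label{eq:UJ}
U_j:=V_j/w_j,\qquad J_{jk}:=w_jI_{jk}-I^0_{jk}V_j,
\end{equation}
and the branch flow variables
\begin{subequations}\label{eq:map}
\begin{align}
u_j&:=v_j/|w_j|^2,\\
\tilde S_{jk}&:=\kappa_jS_{jk}-(w_jI^0_{jk})^*u_j,\label{eq:map.b}\\
\tilde\ell_{jk}&:=|w_j|^2\ell_{jk}-2\re(w_j^*I^0_{jk}S_{jk})+|I^0_{jk}|^2v_j.
\end{align}
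\end{subequations}
The theorems are proved in Section \ref{sec:proofs}.

\begin{theorem}\label{thm:elim}
Consider any network, radial or meshed, that satisfies A1.
\begin{enumerate}
\item $(s_1,s,V,I)$ satisfies \eqref{eq:phasor} if and only if $(\tilde s_1,\tilde s,U,J)$ satisfies \eqref{eq:phasor} for the equivalent network.
\item The map $x\mapsto(\tilde s_1,\tilde s,u,\tilde\ell,\tilde S)$ is an affine bijection. It takes $\mathbb X_{\rm tree}$ onto $\tilde{\mathbb X}_{\rm tree}$ and $\mathbb X_{\rm soc}$ onto $\tilde{\mathbb X}_{\rm soc}$, and
\[
u_j\tilde\ell_{jk}-|\tilde S_{jk}|^2=v_j\ell_{jk}-|S_{jk}|^2 .
\]
\end{enumerate}
\end{theorem}

From now on the network is radial and rooted at bus $1$. The line from the parent $\pi(k)$ to bus $k$ is called line $k$. Its impedance is $z_k=r_k+\ii x_k$ and its effective impedance is $\zeta_k$. Let $\T_k$ be the set of buses in the subtree rooted at $k$, and $\PP_k$ the set of lines on the path from $1$ to $k$. The vector $w$ is unique, and one backward and one forward sweep compute it in $O(|N|)$ operations.

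For the equivalent network, \eqref{eq:bfm.b} and \eqref{eq:bfm.c} force the two values of $\tilde\ell$ on line $k$ to agree. Call this value $m_k$. Write $\Phi_k:=-\tilde S_{k\pi(k)}$ and $\Phi_k^+:=\tilde S_{\pi(k)k}$ for the receiving-end and sending-end flows, and let
\[
D_k(s):=-\sum_{l\in\T_k}\kappa_ls_l
\]
be the rotated demand below line $k$. By Theorem \ref{thm:elim}, the model \eqref{eq:bfm} \emph{with} shunts is then the ordinary DistFlow model
\begin{subequations}\label{eq:df}
\begin{align}
\Phi_k&=D_k(s)+\textstyle\sum_{l\in\T_k\setminus\{k\}}\zeta_lm_l,\label{eq:df.a}\\
\Phi_k^+&=\Phi_k+\zeta_km_k,\label{eq:df.b}\\
u_{\pi(k)}-u_k&=\re\big(\zeta_k^*(\Phi_k+\Phi_k^+)\big),\quad u_1=1,\label{eq:df.c}\\
s_1&=s_1^0+\textstyle\sum_{k:\pi(k)=1}\Phi_k^+,\label{eq:df.d}\\
u_km_k&=|\Phi_k|^2.\label{eq:df.e}
\end{align}
\end{subequations}
One quadratic equation per line suffices, because \eqref{eq:df.b} and \eqref{eq:df.c} give $u_{\pi(k)}m_k-|\Phi^+_k|^2=u_km_k-|\Phi_k|^2$. The set $\mathbb X_{\rm soc}$ is described by \eqref{eq:df} with $\ge$ in \eqref{eq:df.e}. By \eqref{eq:df.a}--\eqref{eq:df.d}, $x$ is an affine function of $(s,m)$.

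\begin{lemma}\label{lem:lin}
Every $x\in\mathbb X_{\rm soc}$ satisfies
\[
v_j=v_j^\lin(s)-|w_j|^2\sum_{l\ne1}H_{jl}\,m_l,
\]
where
\begin{align}
v_j^\lin(s)&:=|w_j|^2\Big(1-2\sum_{k\in\PP_j}\re\big(\zeta_k^*D_k(s)\big)\Big),\label{eq:vlin}\\
H_{jl}&:=\sum_{k\in\PP_j\cap\PP_l}\big(2-1_{\{k=l\}}\big)\re(\zeta_k^*\zeta_l).\nonumber
\end{align}
\end{lemma}
\begin{proof}
Substitute \eqref{eq:df.a} and \eqref{eq:df.b} into \eqref{eq:df.c} and sum over $\PP_j$.
\end{proof}

\begin{remark}
Any result on DistFlow now applies to a network with shunts, provided its hypotheses are checked for $(\zeta,\tilde s)$. Two matters need new arguments. The limit $\ell_{jk}\le\overline\ell_{jk}$ does not become a limit on $m$, and $\re\zeta_k$ can be negative in a passive network. They are the subject of the next section.
\qed
\end{remark}

\section{Exact SOCP relaxation and its threshold}

We make one assumption on the cost:
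\begin{itemize}
\item[A2] $f(p_1,s)$ is strictly increasing in $p_1$.
\end{itemize}
It holds for total real loss and for generation cost.

\subsection{Exact relaxation}

Let $\varphi_-$ and $\varphi_+$ be the smallest and largest of the angles $\angle\zeta_k\in(-\pi,\pi]$. Define their spread $\Delta$ and the margin $\mu$ by
\[
\Delta:=\varphi_+-\varphi_-,\qquad
\mu:=\tfrac\pi2-\max\{\Delta,|\varphi_-|,|\varphi_+|\}.
\]
The first condition concerns the network alone.
\begin{itemize}
\item[C1] $\mu\ge0$.
\end{itemize}
Choose $\eta\ge0$ and $\chi\in[0,\pi/6]$ with $\eta+\chi\le\mu$. These are the parts of the margin spent on reverse flows and on current limits. For $\Delta\le t\le\pi/2$ let
\[
\mathbb K(t):=\{ae^{\ii\psi}:\ a\ge0,\ \varphi_+-t\le\psi\le\varphi_-+t\}.
\]
This is a closed convex cone that contains every $\zeta_k$. Its nonzero elements are the numbers that make an angle at most $t$ with every $\zeta_k$. We call $F:=\mathbb K(\pi/2-\eta-\chi)$ the cone of forward flows, and measure the reverse flow on line $k$ by
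\[
g_k:=\sup_{s\in\mathbb S}\dist(D_k(s),F),\qquad
\epsilon_k:=\frac{2|\zeta_k|\,|w_k|^2g_k}{\underline v_k}.
\]
The remaining conditions are:
\begin{itemize}
\item[C2] $\epsilon_k<1$ for all $k$, and $(\Delta+\eta)\prod_{k\in\PP_j}(1-\epsilon_k)\ge\Delta$ for all $j$.
\item[C3] $v^\lin(s)\le\overline v$ for all $s\in\mathbb S$.
\item[C4] For each line $k$ and each ordering $(i,j)$ of its end buses with $\overline\ell_{ij}<\infty$,
\[
|I^0_{ij}|\frac{\sqrt{\overline v_i}}{|w_i|}+\frac{g_k}{\sqrt{\underline v_i}}\ \le\ \sqrt{\overline\ell_{ij}}\,\sin\chi .
\]
\end{itemize}

\begin{theorem}\label{thm:exact}
Suppose A1, A2 and C1--C4 hold.
\begin{enumerate}
\item For every feasible point $x'$ of the SOCP relaxation there is a feasible point $x$ of \eqref{eq:opf} with $s=s'$, $v\ge v'$ and $p_1\le p_1'$. Hence the two problems have the same feasible injections $s$, and there is no gap.
\item If $\eta<\mu$, the relaxation is exact.
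\end{enumerate}
\end{theorem}

\begin{remark}
C4 says that charging current and reverse current together use at most the fraction $\sin\chi$ of the rating. The limit may bind under forward flow, at either terminal. No condition bounds the size of a demand in $F$. As an example, let $\varphi_-=30^\circ$, $\varphi_+=60^\circ$ and $\eta=\chi=15^\circ$. Then $F$ is the first quadrant, C2 holds if the $\epsilon_k$ sum to at most $1/3$ on each path, and $\sin\chi>1/4$. When $\mathbb S$ is convex, the theorem shows that the feasible injections of \eqref{eq:opf} form a convex set.
\qed
\end{remark}

\begin{remark}
C3 plays the same role as the voltage condition in \cite{GLTL}, and can be enforced by adding linear constraints to $\mathbb S$. C2 is analogous to the path condition there, and we do not claim that it is weaker when shunts are zero. The augmented problem of \cite{Nick,LP} allows reverse currents close to the rating, which C4 does not. Theorem \ref{thm:exact}, on the other hand, keeps the true current limits and needs no contraction condition on the loading.
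\qed
\end{remark}

\subsection{Inexactness and hardness}

To discuss complexity we need a family of networks with the same electrical characteristics as a given one. Let $\lambda_1,\dots,\lambda_n$ be positive rationals with sum $1$. A \emph{splitting} of line $e$ replaces that line and the subtree below it by $n$ copies attached to $\pi(e)$. In copy $i$ all series and shunt admittances are multiplied by $\lambda_i$, and the voltage limits are inherited. A splitting preserves $s_1^0$, the no-load voltages and every $\alpha_{jk}$. It divides the effective impedances in copy $i$ by $\lambda_i$, so it also preserves $\mu$.

\begin{theorem}\label{thm:hard}
Fix a radial network that satisfies A1 and has $\re\zeta_e<0$ on some line $e$. Fix limits with $\underline v_j<|w_j|^2<\overline v_j$ for $j\ne1$ and $\overline\ell=\infty$.
\begin{enumerate}
\item The relaxation has a gap for $\mathbb S=\{0\}$ and $f=p_1$.
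\item Suppose the data are rational, and fix a rational $\omega$ with $|\omega|=1$. Over the splittings of line $e$, it is NP-hard to decide whether the optimal value of \eqref{eq:opf} is at most a given number. This holds even if each copy of bus $e$ consumes a power in a segment $[0,\overline d_i]\,\omega$, all other entries of $s$ are zero, and $f$ is $p_1$ plus a convex quadratic function of $s$. If $\sum_{k\in\PP_{\pi(e)}}\re\zeta_k>0$, then $f$ can be taken affine.
\end{enumerate}
\end{theorem}

The reduction is from {\sc Partition}, so the hardness is in the weak sense.

\subsection{Networks with line charging}

We now specialize to the usual line model:
\begin{itemize}
\item[A3] $r_k>0$ and $x_k\ge0$ on every line, and every shunt admittance has the form $\ii b$ with $b\ge0$.
\end{itemize}
Let $b_l$ be the total shunt susceptance at bus $l$. Let $\delta_k:=\pi/2-\angle z_k$ be the loss angle of line $k$, and $\delta:=\min_k\delta_k$. With $R_{jl}+\ii X_{jl}:=\sum_{k\in\PP_j\cap\PP_l}z_k$, define
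\[
\sigma:=\max_j\sum_lR_{jl}b_l,\qquad \tau:=\max_j\sum_lX_{jl}b_l .
\]
The number $\sigma$ is the angular frequency times the largest Elmore delay \cite{Elmore} of the feeder, and $\tau$ is its inductive counterpart.

\begin{theorem}\label{thm:charge}
Suppose A3 holds.
\begin{enumerate}
\item If A1 holds and $\re w_j>0$ for all $j$, then C1 is equivalent to $\re\zeta_k\ge0$ for all $k$. In that case all $\zeta_k$ lie in the closed first quadrant and $\mu=\pi/2-\varphi_+$.
\item If $\tau<1$ and $\delta\ge2\sigma/(1-\tau)$, then A1 holds, $\re w_j>0$ for all $j$, and $\mu\ge\delta-2\sigma/(1-\tau)$.
\item If all lines have the same $x/r$ ratio and $\sqrt{\sigma^2+\tau^2}\le1/3$, then the hypotheses of part 2 hold and $\mu>0$.
\end{enumerate}
\end{theorem}

For a single line $w_2=1/\alpha_{21}$. Thus $\re w_j>0$ is the feeder version of the condition $\re\alpha_{jk}>0$ in \cite{ZL}.

Call \eqref{eq:opf} a \emph{load problem} if A2 holds, $\overline v_j\ge|w_j|^2$, $\overline\ell=\infty$, and $-\kappa_js_j$ lies in the closed first quadrant for all $j\ne1$ and $s\in\mathbb S$. If $w_j$ lags the slack voltage by $a_j\ge0$, this admits every consumption at bus $j$ with power factor angle in $[0,\pi/2-2a_j]$.

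\begin{corollary}\label{cor:dich}
Suppose A1 and A3 hold and $\re w_j>0$ for all $j$. The relaxation has no gap for every load problem if and only if
\begin{equation}\label{eq:threshold}
\re\frac{z_{jk}}{w_jw_k}\ \ge\ 0\qquad\text{for all } j\sim k .
\end{equation}
If \eqref{eq:threshold} holds, there is no gap on any splitting either, and strict inequalities give exactness. If \eqref{eq:threshold} fails on a line and the data are rational, load problems on the splittings of that line are NP-hard.
\end{corollary}
\begin{proof}
Suppose \eqref{eq:threshold} holds. By Theorem \ref{thm:charge}, the effective impedances of the network and of its splittings lie in the first quadrant. Take $\eta=\chi=0$. Then $F$ contains the first quadrant, so $g_k=0$ and $v_j^\lin(s)\le|w_j|^2$. Hence C1--C4 hold, with $\mu>0$ if the inequalities are strict, and Theorem \ref{thm:exact} applies. If \eqref{eq:threshold} fails on line $e$, apply Theorem \ref{thm:hard} with $\omega=\kappa_e^*$.
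\end{proof}

Since $\underline v>0$ is arbitrary, the positive part holds at every loading up to voltage collapse.

\begin{remark}\label{rem:three}
Consider the path $1$--$2$--$3$ whose only shunt is $y^m_{21}=\ii b$. Then $\sigma=r_2b$, $\tau=x_2b$, and with $\alpha:=1-\tau+\ii\sigma$,
\[
w_2=w_3=1/\alpha,\qquad \zeta_2=z_2\alpha,\qquad\zeta_3=z_3\alpha^2 .
\]

\emph{Arbitrarily small shunts cause hardness.} Take $z_2=1+\ii$ and $z_3=b+\ii$, with any rational $b\in(0,1/2)$. Then $\re\zeta_2=1-2b>0$ and $\re\zeta_3=-b<0$. By Theorem \ref{thm:hard} with $\omega=1$, OPF on the splittings of line 3 is NP-hard with affine cost and box constraints on purely real loads. If the shunt is deleted, the relaxation of each of these instances is exact by Corollary \ref{cor:dich}.

\emph{The threshold can be crossed in practice.} Take $z_2=(4+12\ii)\,\Omega$ and $b=3$ mS, which is of the order of 100 km of high-voltage cable. Then $\alpha=0.964+0.012\ii$, and \eqref{eq:threshold} fails if line 3 is a transformer with $x_3/r_3>40.2$.

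\emph{The constants in Theorem \ref{thm:charge} are optimal.} For $\tau<1$ we have $\re\zeta_3<0$ exactly when $\delta_3<2\arctan(\sigma/(1-\tau))$. Give both lines the loss angle $\delta$, so that $\sigma=\vartheta\sin\delta$ and $\tau=\vartheta\cos\delta$ with $\vartheta:=|z_2|b$. For any $\vartheta\in(1/3,1)$ we have $2\vartheta/(1-\vartheta)>1$, so $\re\zeta_3<0$ for small $\delta$. Hence $1/3$ cannot be increased in part 3. Taking $\vartheta$ close to $1/3$ shows that the factor $2$ cannot be decreased in part 2.
\qed
\end{remark}

\section{Linear approximation}

Setting $m=0$ in \eqref{eq:df.a}--\eqref{eq:df.d} gives a LinDistFlow model with shunts, whose voltages have the closed form \eqref{eq:vlin}. It has two properties that the classical model has when shunts are zero.

First, it is exact to first order at no load. At $(s,m)=(0,0)$ the equations $m_k-|\Phi_k|^2/u_k=0$ have the identity as their Jacobian in $m$, and zero Jacobian in $s$. The solution through the no-load point therefore has $m=O(\|s\|^2)$, and Lemma \ref{lem:lin} gives $v=v^\lin(s)+O(\|s\|^2)$.

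Second, $v\le v^\lin(s)$ holds for all injections and all power flow solutions if and only if $H\ge0$, and in particular it holds under C1. Sufficiency follows from Lemma \ref{lem:lin}. For necessity, send a small current through line $l$ of the equivalent network and none through the other lines, and define voltages and injections by \eqref{eq:phasor}. This solution has $v_j-v_j^\lin(s)=-|w_j|^2H_{jl}m_l$ with $m_l>0$.

It is argued in \cite{ZL} that shunts may be ignored in the linear model because each $\alpha_{jk}$ is close to $1$. The resulting error at no load is $|w_j|^2-1$, which depends on the whole feeder. For inductive lossless lines with charging and $\tau<1$, we have $w=\sum_{n\ge0}(XB)^n\one$ with $B:=\operatorname{diag}(b_l)$, so $\max_jw_j\ge1+\tau$. On a path of identical lines $\tau$ grows quadratically with their number. The shunt-free model is thus adequate for short feeders, while \eqref{eq:vlin} removes this error at the cost of computing $w$.

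\section{Conclusion}

Line shunts can be removed from the branch flow model and its SOCP relaxation by a change of variables (Theorem \ref{thm:elim}). On radial networks this gives exact relaxation without load over-satisfaction (Theorem \ref{thm:exact}). For load problems on feeders with line charging, the sign condition \eqref{eq:threshold} separates the networks where the relaxation has no gap from those where it has one and where splitting a line makes OPF NP-hard (Corollary \ref{cor:dich}). Our exactness results do not cover voltage upper limits that violate C3, current limits that bind under reverse flow, or unbalanced networks.

\section{Appendix: Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:elim}}

\begin{proof}
For each ordered pair $j\sim k$ let
\begin{align*}
P_{jk}&:=\begin{bmatrix}1&0\\ \alpha_{jk}&-z_{jk}\end{bmatrix},&
\tilde P_{jk}&:=\begin{bmatrix}1&0\\ 1&-\zeta_{jk}\end{bmatrix},\\
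G_{jk}&:=\begin{bmatrix}1/w_j&0\\ -I^0_{jk}&w_j\end{bmatrix},&
\Lambda_{jk}&:=\begin{bmatrix}1/w_j&0\\ 0&1/w_k\end{bmatrix}.
\end{align*}
The no-load solution satisfies $w_k+z_{jk}I^0_{jk}=\alpha_{jk}w_j$. Dividing by $w_jw_k$ gives $1/w_j+\zeta_{jk}I^0_{jk}=\alpha_{jk}/w_k$. Also $\zeta_{jk}w_j=z_{jk}/w_k$. Hence
\begin{equation}\label{eq:key}
\tilde P_{jk}G_{jk}=\Lambda_{jk}P_{jk},\qquad\det G_{jk}=1.
\end{equation}
Since $w_j\neq0$, the no-load solution also satisfies
\begin{equation}\label{eq:kcl0}
\sum_{k:j\sim k}I^0_{jk}=0\ \ (j\ne1),\qquad\sum_{k:1\sim k}I^0_{1k}=(s_1^0)^*.
\end{equation}

\emph{Part 1.} The line equation in \eqref{eq:phasor} reads $(V_j,V_k)^T=P_{jk}(V_j,I_{jk})^T$, and \eqref{eq:UJ} reads $(U_j,J_{jk})^T=G_{jk}(V_j,I_{jk})^T$. By \eqref{eq:key}, the line equation is equivalent to $(U_j,U_k)^T=\tilde P_{jk}(U_j,J_{jk})^T$. For $j\ne1$, \eqref{eq:kcl0} gives
\begin{equation}\label{eq:kcl}
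\textstyle\sum_kJ_{jk}=w_j\sum_kI_{jk},
\end{equation}
so $U_j\sum_kJ_{jk}^*=\kappa_jV_j\sum_kI_{jk}^*$. At the slack bus $\sum_kJ_{1k}^*=\sum_kI_{1k}^*-s_1^0$. The balance equations are therefore equivalent as well.

\emph{Part 2.} Let
\[
M_{jk}:=\begin{bmatrix}v_j&S_{jk}\\ S_{jk}^*&\ell_{jk}\end{bmatrix},\qquad W_{jk}:=P_{jk}M_{jk}P_{jk}^H,
\]
and define $\tilde M_{jk}$ and $\tilde W_{jk}$ likewise for the equivalent network. Formulas \eqref{eq:map} state that $\tilde M_{jk}=G_{jk}M_{jk}G_{jk}^H$. The map is thus an affine bijection, and $\det\tilde M_{jk}=\det M_{jk}$. In particular it preserves \eqref{eq:bfm.d} and its relaxation.

The upper right entry of $W_{jk}$ is $\alpha_{jk}^*v_j-z_{jk}^*S_{jk}$, and its lower right entry is
\[
|\alpha_{jk}|^2v_j-2\re(\alpha_{jk}z_{jk}^*S_{jk})+|z_{jk}|^2\ell_{jk}.
\]
So \eqref{eq:bfm.b} says that the lower right entry is $v_k$, and \eqref{eq:bfm.c} says that the upper right entries of $W_{jk}$ and $W_{kj}$ are conjugate. By \eqref{eq:key}, $\tilde W_{jk}=\Lambda_{jk}W_{jk}\Lambda_{jk}^H$. This divides the lower right entry by $|w_k|^2$ and the upper right entry by $w_jw_k^*$. Both equations therefore hold for one network if and only if they hold for the other. The same is true of \eqref{eq:bfm.a}, as one sees by summing \eqref{eq:map.b} over $k$ and using \eqref{eq:kcl0}.
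\end{proof}

On a tree, \eqref{eq:kcl} shows that any $V$ with $V_1=1$ and zero nodal currents at $j\ne1$ has $J=0$, and hence $V=w$. So $w$ is the unique solution of a linear system, and it is rational when the data are.

\subsection{Proof of Theorem \ref{thm:exact}}

Let $K:=\mathbb K(\Delta+\eta)$, the cone of angles $[\varphi_--\eta,\varphi_++\eta]$. The following facts come directly from the definitions and $\eta+\chi\le\mu$.
\begin{itemize}
\item[(a)] Each $\rho\in K$ has $\re\rho\ge0$ and $\re(\zeta_k^*\rho)\ge0$ for all $k$. If $\eta<\mu$ and $\rho\ne0$, then $\re\rho>0$.
\item[(b)] The angle between nonzero elements of $K$ and $F$ is at most $\pi/2-\chi$. In particular $\re(\Phi^*\rho)\ge-|\rho|\dist(\Phi,F)$ for all $\Phi\in\mathbb C$ and $\rho\in K$.
\item[(c)] If $s\in\mathbb S$, then $D_k(s)$ plus any nonnegative combination of the $\zeta_l$ is within distance $g_k$ of $F$.
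\end{itemize}

\begin{lemma}\label{lem:cone}
Let $0\le\epsilon<1$ and $\Delta\le t\le(1-\epsilon)\pi/2$. Suppose $0\ne\rho\in\mathbb K(t)$, and $\lambda\in\mathbb R$ satisfies $\lambda|\zeta_k|\ge-\epsilon|\rho|$. Then $0\ne\rho+\lambda\zeta_k\in\mathbb K(t/(1-\epsilon))$.
\end{lemma}
\begin{proof}
If $\lambda\ge0$, the sum lies in $\mathbb K(t)$ by convexity, and it is nonzero because $\re(\zeta_k^*\rho)\ge0$. If $\lambda<0$, then $(\rho+\lambda\zeta_k)/\rho=1-\epsilon'e^{\ii\psi}$ with $0<\epsilon'\le\epsilon$ and $|\psi|\le t$. This number has real part at least $1-\epsilon$ and imaginary part at most $\epsilon t$ in modulus. So it rotates $\rho$ by at most $\epsilon t/(1-\epsilon)$, and $t+\epsilon t/(1-\epsilon)=t/(1-\epsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Fix a feasible point $x'$ of the relaxation. Let $\mathcal C$ be the set of $x\in\mathbb X_{\rm soc}$ such that $s=s'$, $u\ge u'$ and
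\[
\Phi_k'-\Phi_k\in K,\qquad \Phi_k^{+\prime}-\Phi_k^+\in K\qquad\text{for all }k.
\]
Current limits are not imposed on $\mathcal C$. The set is closed and contains $x'$, and $m\ge0$ on it because $u>0$. By C1 we have $H\ge0$ and $H_{ll}\ge|\zeta_l|^2$, so Lemma \ref{lem:lin} bounds $m$ on $\mathcal C$. Hence $\mathcal C$ is compact. Lemma \ref{lem:lin} and C3 also give $\underline v\le v'\le v\le\overline v$ on $\mathcal C$.

\emph{Step 1: improving a point with a slack cone.}
Let $x\in\mathcal C$ have $u_em_e>|\Phi_e|^2$ on some line $e$. We define a point $\hat x$ with the same $s$ by specifying $\hat m$. Put $\hat m_k:=m_k$ for $k\notin\PP_e$, and $\hat m_e:=|\Phi_e|^2/u_e$. For the other lines of $\PP_e$, taken from $e$ toward the root, put
\[
\hat m_k:=m_k+\big(|\hat\Phi_k|^2-|\Phi_k|^2\big)/u_k .
\]
This is well defined because $\hat\Phi_k$ depends only on lines strictly below $k$. On every line we then have
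\begin{equation}\label{eq:oldu}
u_k\hat m_k\ge|\hat\Phi_k|^2,
\end{equation}
so $\hat m\ge0$.

Let $\rho_k:=\Phi_k-\hat\Phi_k$, $\rho_k^+:=\Phi_k^+-\hat\Phi_k^+$ and $\lambda_k:=m_k-\hat m_k$. All three vanish off $\PP_e$. On $\PP_e$ we have $\rho_k^+=\rho_k+\lambda_k\zeta_k$, and $\rho_{\pi(k)}=\rho_k^+$ if $\pi(k)\ne1$. On line $e$ we have $\rho_e=0$ and $\lambda_e>0$, so $0\ne\rho_e^+\in\mathbb K(\Delta)$.

If $k\in\PP_e\setminus\{e\}$ and $\rho_k\in K$, then (b) and (c) give
\[
\lambda_k=\frac{\re\big((\Phi_k+\hat\Phi_k)^*\rho_k\big)}{u_k}
\ge-\frac{2g_k|\rho_k|}{u_k}\ge-\frac{\epsilon_k|\rho_k|}{|\zeta_k|}.
\]
Apply Lemma \ref{lem:cone} successively from $e$ toward the root. The parameter $t$ starts at $\Delta$ and is divided by $1-\epsilon_k$ at line $k$. By C2 it never exceeds $\Delta+\eta\le\pi/2$, so the induction continues to the root. Thus $\rho_k,\rho_k^+\in K$ for all $k$, and $\rho_k^+\ne0$ on $\PP_e$.

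By \eqref{eq:df.c} and (a),
\[
\hat u_j-u_j=\sum_{k\in\PP_j}\re\big(\zeta_k^*(\rho_k+\rho_k^+)\big)\ge0 .
\]
The inequality is strict for $j=e$, since the term $k=e$ equals $\lambda_e|\zeta_e|^2$. With \eqref{eq:oldu} this shows $\hat x\in\mathbb X_{\rm soc}$. Since $K+K=K$, we get $\hat x\in\mathcal C$. Finally $p_1-\hat p_1=\re\rho_k^+$, where $k$ is the line of $\PP_e$ incident to the root. So $\hat p_1\le p_1$, with strict inequality if $\eta<\mu$.

\emph{Step 2: a power flow solution.}
Among the minimizers of $p_1$ on $\mathcal C$, let $x$ maximize $\sum_ju_j$. By Step 1 no cone is slack at $x$, so $x\in\mathbb X_{\rm tree}$. We have $p_1\le p_1'$. If $\eta<\mu$ and $x'\notin\mathbb X_{\rm tree}$, then Step 1 applied to $x'$ shows that $p_1<p_1'$.

\emph{Step 3: the current limits.}
Suppose $\ell_{ij}>\overline\ell_{ij}$, where $i$ and $j$ are the ends of line $k$. Put $(\Theta,\gamma):=(\Phi_k^+,(w_iI^0_{ij})^*)$ if $i=\pi(k)$, and $(\Theta,\gamma):=(\Phi_k,-(w_iI^0_{ij})^*)$ if $i=k$. Define $\Theta'$ from $x'$ in the same way. By \eqref{eq:map.b}, $\Xi:=\Theta+\gamma u_i$ has modulus $|S_{ij}|$. The function
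\[
h(u,\Theta):=|\Theta+\gamma u|^2/u
\]
is jointly convex for $u>0$. Since $x\in\mathbb X_{\rm tree}$ and $x'\in\mathbb X_{\rm soc}$,
\[
h(u_i,\Theta)=|w_i|^2\ell_{ij},\qquad h(u_i',\Theta')\le|w_i|^2\ell_{ij}'.
\]

We have $|\Xi|^2=v_i\ell_{ij}>v_i\overline\ell_{ij}$ and $|\gamma|u_i=|I^0_{ij}|v_i/|w_i|$. So C4 and $\underline v_i\le v_i\le\overline v_i$ yield
\begin{equation}\label{eq:small}
g_k+|\gamma|u_i\le\sqrt{v_i\overline\ell_{ij}}\,\sin\chi\le|\Xi|\sin\chi .
\end{equation}
This has two consequences. First, $\dist(\Xi,F)\le|\Xi|\sin\chi$ by (c), so $\Xi$ makes an angle at most $\chi$ with a nonzero element of $F$. Since $\Theta'-\Theta\in K$, (b) gives $\re(\Xi^*(\Theta'-\Theta))\ge0$. Second, $\sin\chi\le1/2$ gives $|\Theta|\ge|\Xi|-|\gamma|u_i\ge|\gamma|u_i$.

By the gradient inequality and $u_i'\le u_i$,
\begin{align*}
h(u_i',\Theta')-h(u_i,\Theta)\ \ge\ &\frac2{u_i}\re\big(\Xi^*(\Theta'-\Theta)\big)\\
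&+\Big(|\gamma|^2-\frac{|\Theta|^2}{u_i^2}\Big)(u_i'-u_i)\ \ge\ 0 .
\end{align*}
Hence $\ell_{ij}'\ge\ell_{ij}>\overline\ell_{ij}$, contradicting the feasibility of $x'$.

So $x$ is feasible for \eqref{eq:opf}. Both parts now follow from Step 2 and A2.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hard}}

\begin{proof}
\emph{Part 1.} A feasible point of \eqref{eq:opf} has nonzero voltages and $s=0$. It is therefore the no-load solution, with cost $\re s_1^0$.

For small $t>0$ put $m_e:=t$, $m_k:=2|\zeta_e|^2t^2$ on $\PP_{\pi(e)}$, and $m_k:=0$ elsewhere. Then $\Phi_k=\zeta_et+O(t^2)$ on $\PP_{\pi(e)}$, $\Phi_k=0$ elsewhere, and $u=\one+O(t)$. This point is feasible for the relaxation. Its cost is $\re s_1^0+t\re\zeta_e+O(t^2)<\re s_1^0$.

\emph{Part 2.} Given positive integers $\nu_1,\dots,\nu_n$ with sum $\nu$, {\sc Partition} asks whether some subset sums to $\nu/2$. It is NP-complete \cite{GJ}. Split line $e$ with $\lambda_i:=\nu_i/\nu$. Let copy $i$ of bus $e$ consume $\varepsilon\lambda_it_i\omega$ with $t_i\in[0,1]$, where $\varepsilon>0$ is chosen below. Put
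\[
T:=\sum_i\lambda_it_i,\qquad Z:=\sum_{k\in\PP_{\pi(e)}}\zeta_k,\qquad d:=\kappa_e\omega .
\]
All implied constants below depend only on the fixed network and its limits, and not on $n$, $\lambda$ or $t$.

In the equivalent network, current flows only on the copies of line $e$ and on $\PP_{\pi(e)}$. If copy $i$ of line $e$ has current $J_i$ and end voltage $U_i$, the power flow equations are
\begin{equation}\label{eq:fix}
J_i=\varepsilon\lambda_it_i(d/U_i)^*,\qquad U_i=1-Z\sum_lJ_l-\frac{\zeta_e}{\lambda_i}J_i .
\end{equation}
If $4\varepsilon(|Z|+|\zeta_e|)\le1$, these define a continuous map of the polydisc $\{|U_i-1|\le1/2\}$ into itself. By Brouwer's theorem a solution exists for every $t\in[0,1]^n$. All its normalized voltages are $1+O(\varepsilon)$, so it is feasible when $\varepsilon$ is below a constant.

Conversely, at any feasible point the lower voltage limit bounds $|U_i|$ away from zero. Then \eqref{eq:fix} gives in turn $|J_i|=O(\varepsilon\lambda_i)$, $U_i=1+O(\varepsilon)$ and $J_i=\varepsilon\lambda_i(t_id^*+O(\varepsilon))$. Let $c_2:=-\re\zeta_e>0$. By \eqref{eq:df},
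\begin{align*}
&p_1-\re s_1^0-\varepsilon T\re d\\
&\quad=\re Z\,\Big|\sum_iJ_i\Big|^2-c_2\sum_i|J_i|^2/\lambda_i\\
&\quad=\varepsilon^2\Big(T^2\re Z-c_2\sum_i\lambda_it_i^2\Big)+O(\varepsilon^3).
\end{align*}

Let $c_1:=\re Z$ if $\re Z>0$, and $c_1:=1$ otherwise. Take the cost
\begin{align*}
f:=\ &p_1-\re s_1^0-\varepsilon T\re d\\
&+\varepsilon^2\big((c_1-\re Z)T^2+(c_2-c_1)T+c_1/4\big).
\end{align*}
Since $T$ is linear in $s$, the cost has the stated form. On the feasible set $|f-\varepsilon^2\Psi(t)|\le C\varepsilon^3$ for a constant $C$, where
\[
\Psi(t):=c_1(T-\tfrac12)^2+c_2\sum_i\lambda_it_i(1-t_i).
\]

If a partition exists, $\Psi$ vanishes at its indicator vector. Suppose none exists, and let $\beta:=\sum_i\lambda_i\min\{t_i,1-t_i\}$. Rounding $t$ to a nearest binary vector shows that $|T-\frac12|+\beta\ge1/(2\nu)$. One of these two terms is at least $1/(4\nu)$, and $\sum_i\lambda_it_i(1-t_i)\ge\beta/2$. Hence $\Psi\ge c/(16\nu^2)$ on $[0,1]^n$, where $c:=\min\{c_1,c_2\}$.

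Choose $\varepsilon:=\varepsilon_0/\nu^2$, where $\varepsilon_0$ is a rational constant small enough for the estimates above and for $C\varepsilon_0<c/32$. The optimal value is then at most $c\varepsilon^2/(32\nu^2)$ if and only if a partition exists. All data are rational and of polynomial size.
\end{proof}

\subsection{Proof of Theorem \ref{thm:charge}}

\begin{proof}
Lump the shunts at the buses. At no load the series current of line $k$ is $I_k:=\ii\sum_{l\in\T_k}b_lw_l$, and $w_{\pi(k)}=w_k+z_kI_k$. If $b_l=0$ on all of $\T_k$, then $w_k=w_{\pi(k)}$. Such lines add no phase lag, and we skip them when estimating lags. Write $w_j=|w_j|e^{-\ii a_j}$ with $a_1=0$. Then, modulo $2\pi$,
\begin{equation}\label{eq:angle}
\angle\zeta_k=\pi/2-\delta_k+a_{\pi(k)}+a_k .
\end{equation}

\emph{Part 1.} Take $a_j\in(-\pi/2,\pi/2)$. We show by induction from the root that $a_j\ge0$. Suppose $a_{\pi(k)}\ge0$. Since $\re w_l>0$, we have $\angle I_k\in(0,\pi)$. Let $Z_k:=w_k/I_k$. The subtree below $k$ is passive, so $\re Z_k\ge0$.

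The number $Z_k+z_k=w_{\pi(k)}/I_k$ has nonnegative real part and an argument in $(-3\pi/2,0)$. Its imaginary part is therefore negative. Subtracting $z_k$ does not increase the real or the imaginary part, so
\[
-\pi/2\le\angle Z_k\le\angle(Z_k+z_k)<0 .
\]
Since $w_{\pi(k)}/w_k=(Z_k+z_k)/Z_k$, it follows that $a_k\ge a_{\pi(k)}$.

The right side of \eqref{eq:angle} thus lies in $[0,3\pi/2)$. So $\re\zeta_k\ge0$ for all $k$ puts every $\zeta_k$ in the first quadrant, and then $\mu=\pi/2-\varphi_+\ge0$. Conversely, C1 implies $\re\zeta_k\ge0$ by the definition of $\mu$.

\emph{Part 2.} We prove that $\tau<1$ implies A1 and, for a suitable choice of the $a_j$,
\begin{equation}\label{eq:lag}
0\le a_j\le\sigma/(1-\tau).
\end{equation}
This suffices. It gives $a_j\le\delta/2\le\pi/4$, and the bound on $\mu$ follows from \eqref{eq:angle}. The plan is to show that each lag is at most its linearization in the resistances, and then to bound the linearization.

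Fix a line $k$. Index vectors by the buses of $\T_k$ with $b_l>0$, and let $B_k:=\operatorname{diag}(b_l)$. Let $R_k$ and $X_k$ be the path matrices of the subtree, defined as $R$ and $X$ but with root $k$. They are positive semidefinite. Put $A:=B_k^{-1}-X_k$. The nonnegative matrix $(X_k+x_k\one\one^T)B_k$ has row sums at most $\tau<1$, so
\begin{equation}\label{eq:pd}
A-x_k\one\one^T\succ0 .
\end{equation}
In particular $A\succ0$, and $R_k-\ii A$ is invertible. The vector $c$ of shunt currents in the subtree satisfies $(R_k-\ii A)c=w_k\one$. The same argument for the whole tree, with root $1$ and no term $x_k$, shows that the no-load circuit equations have a solution with $w_1=1$. If $w_k=0$, then $c=0$ and hence $w_{\pi(k)}=0$. So no $w_k$ vanishes, and A1 holds.

We have $c^H(R_k-\ii A)c=w_kI_k^*$, and the left side is nonzero, so $I_k\neq0$. Rescale $c$ so that $\one^Tc=1$. Then $(R_k-\ii A)c=Z_k\one$ with $Z_k=w_k/I_k$, and
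\[
Z_k=\rho-\ii\xi,\qquad\rho:=c^HR_kc,\qquad\xi:=c^HAc .
\]
Let $c_0:=A^{-1}\one/(\one^TA^{-1}\one)$, $\rho_0:=c_0^TR_kc_0$ and $\xi_0:=c_0^TAc_0$. By \eqref{eq:pd}, $\xi_0>x_k$.

The vector $y:=c-c_0$ satisfies $y^H\one=0$, and hence $y^HAc_0=0$. This gives $\xi=\xi_0+y^HAy\ge\xi_0$. It also gives $y^HR_kc=\ii\,y^HAy$, which is purely imaginary. So $\rho=\re(c_0^TR_kc)\le\sqrt{\rho_0\rho}$, that is, $\rho\le\rho_0$.

Since $w_{\pi(k)}/w_k=(Z_k+z_k)/Z_k$, we may define the lags by
\[
a_k-a_{\pi(k)}=\arctan\frac{\rho+r_k}{\xi-x_k}-\arctan\frac\rho\xi\ \ge\ 0 .
\]
As $\arctan$ is $1$-Lipschitz,
\begin{align*}
a_k-a_{\pi(k)}&\le\frac{r_k}{\xi-x_k}+\frac{\rho x_k}{\xi(\xi-x_k)}\\
&\le\frac{r_k}{\xi_0-x_k}+\frac{\rho_0x_k}{\xi_0(\xi_0-x_k)}=:\theta_k .
\end{align*}
Set $\theta_k:=0$ on the skipped lines.

Now multiply all resistances by $t\ge0$, and write $w(t)$ and $a(t)$ for the resulting quantities. As $t\to0$ we have $c\to c_0$, $\xi\to\xi_0$ and $\rho/t\to\rho_0$. So $a(0)=0$, and $\theta_k$ is the derivative of $a_k(t)-a_{\pi(k)}(t)$ at $t=0$. Summing over $\PP_j$ gives $a_j(1)\le\dot a_j(0)$.

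It remains to bound this derivative. With $B:=\operatorname{diag}(b_l)$ on the whole tree,
\[
w(t)=\one+(X-\ii tR)B\,w(t).
\]
Let $\Gamma:=\sum_{n\ge0}(XB)^n\ge0$. Then $w(0)=\Gamma\one$ lies between $\one$ and $\one/(1-\tau)$, and $\dot w(0)=-\ii\,\Gamma RB\,w(0)$. Since $RB\,w(0)\le\sigma\one/(1-\tau)$,
\[
\dot a_j(0)=\frac{(\Gamma RB\,w(0))_j}{(\Gamma\one)_j}\le\frac\sigma{1-\tau}.
\]
This proves \eqref{eq:lag}.

\emph{Part 3.} With a common loss angle, $\sigma=\vartheta\sin\delta$ and $\tau=\vartheta\cos\delta$, where $\vartheta=\sqrt{\sigma^2+\tau^2}\le1/3$. Hence $\tau<1$ and $2\sigma/(1-\tau)\le\sin\delta<\delta$.
\end{proof}

\end{document}
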